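# How Many Rounds Does a Deterministic Reputation System Need to Resist Collusion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative reputation systems alternate between scoring users and summing their weighted ratings. Rezvani, Ignjatovic and Bertino introduced a general class of such algorithms, meant to include future refinements of their own. We determine how much robustness such refinements can achieve. Our model has $m$ items, an infinite population whose honest members rate items independently with known noise, and a colluding fraction $\epsilon<1/2$. We consider all deterministic schemes that compute $O(m)$ averages over the users in each round, to inverse polynomial precision. Let $\epsilon^*$ be the least separation distance between the rating distributions of two quality levels. For $\epsilon>\epsilon^*$ and $C\ln^4m\le t\le m$, the best $t$-round scheme misrates $\sqrt{m/t}$ items in the worst case, up to logarithmic factors. A bounded number of errors thus takes a nearly linear number of rounds. Even with exact arithmetic, polylogarithmically many rounds leave $\sqrt m/\mathrm{polylog}(m)$ errors. For $\epsilon<\epsilon^*$, in contrast, $O(\ln m)$ rounds suffice for $O(1)$ errors. As a consequence, deterministic robust mean estimation with bounded error needs a nearly quadratic number of statistical queries of inverse polynomial tolerance.

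*Keywords:* reputation system, collusion, iterative algorithm, statistical queries, lower bound

## 1. Introduction

An online rating system has to assess items without knowing which of its users are honest. Counting the votes on each item separately is cheap, but an organized minority can overturn the count when honest opinion is divided. Iterative filtering algorithms [2, 3, 4] therefore judge each user by all of that user's ratings, reweight the votes, and repeat.

Rezvani, Ignjatovic and Bertino [1] extend one such algorithm, Rating through Voting, with credibility propagation, provenance weights and multi-dimensional ratings. They report strong resistance to unfair ratings after fewer than twenty rounds. They also formulate a general algorithm, with an almost arbitrary trust function, which they expect to cover later refinements. This raises the question of how robust the best such refinement can be.

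An attack on one trust function cannot answer this question, because the next trust function may detect it. We use instead a feature of the whole class. In each round the algorithm sees the data only through one sum per item and option, and it chooses these sums deterministically.

In this paper we analyze all schemes with this feature. Honest users rate items independently with known noise, the population is infinite, and a fixed fraction $\epsilon<1/2$ colludes. A threshold $\epsilon^*$, defined in (1), separates two regimes.

- **Above the threshold,** every $t$-round scheme working at inverse polynomial precision misrates $\lfloor c\sqrt{m/t}/\ln m\rfloor$ items in the worst case (Theorem 4.1). For $t\ge C\ln^4m$, some scheme misrates only $O(1+\sqrt{m/t}\,\ln m)$ items (Theorem 3.2). The lower bound persists in exact arithmetic, with the loss of a factor $t$.
- **Below the threshold,** $O(\ln m)$ rounds at constant precision leave $O(1)$ errors (Theorem 3.3).

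For example, suppose there are two options and an honest vote is correct with probability $(1+\gamma)/2$, where $0<\gamma<1/3$. Majority voting tolerates a colluding fraction up to $\gamma/(1+\gamma)$, and the specific algorithm of [1] tolerates no more (Proposition 2.1). Schemes with polylogarithmically many rounds can keep the number of errors bounded up to twice this fraction, and not beyond.

Section 2 sets up the model. Section 3 constructs the two schemes, and Section 4 proves the lower bound. Section 5 draws consequences, Section 6 reviews related work, and Section 7 concludes.

## 2. Preliminaries and Problem Statement

### 2.1. Basic Concepts and Notation

There are $m\ge2$ items and a list $\Lambda$ of $n\ge2$ options, one of which may be "not rated". The ratings of a user form a vector $x\in X=\Lambda^m$. Item $l$ has an unknown quality $w_l$ in a finite set $\mathcal J$ with $|\mathcal J|\ge 2$.

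An honest user rates an item of quality $j$ according to a distribution $\pi_j$ on $\Lambda$, independently across items. The $\pi_j$ are distinct. Thus honest ratings have law $P_w=\prod_l\pi_{w_l}$, and the population has law

$$P=(1-\epsilon)P_w+\epsilon Q,$$

where $0<\epsilon<1/2$ and the coalition chooses the distribution $Q$ freely. This is a homogeneous Dawid–Skene model [5] with Huber contamination [6].

The parameters $\epsilon$ and $(\pi_j)$ are fixed and known. Constants $c,C$, and those hidden in asymptotic notation, may depend on them. We write $\operatorname{dist}$ for Hamming distance and $\|\cdot\|$ for the Euclidean or operator norm. Define

$$\epsilon^*=\min_{j\ne j'}\ \min\{\eta\in[0,1]:\ \pi_j(a)\ge(1-\eta)\pi_{j'}(a)\text{ for all }a\in\Lambda\}. \tag{1}$$

The inner minimum is the separation distance of Aldous and Diaconis [8]. Note that $\epsilon^*>0$.

In the *binary model*, $\Lambda=\mathcal J=\{-1,1\}$ and $\pi_j(j)=(1+\gamma)/2$ with $0<\gamma<1$. There $\epsilon^*=2\gamma/(1+\gamma)$.

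### 2.2. Rating through Voting

The general algorithm of [1, Section 4] keeps a credibility $\rho_{la}$ for each item $l$ and option $a$. Write $T(\rho,x)$ for the trust of a user with ratings $x$. Up to a common factor, a round computes

$$\beta_{la}=\mathbb E_P\left[T(\rho,x)^p\,\frac{\partial T(\rho,x)}{\partial\rho_{la}}\right],\qquad \rho_{la}\leftarrow\frac{\beta_{la}}{\big(\sum_{a'}\beta_{la'}^2\big)^{1/2}}. \tag{2}$$

In the first round, the factor $T^p$ is replaced by $1$. In the specific Algorithm 1 of [1], each vote adds to the user's trust the credibility of the chosen option and a share of the credibility of nearby options. The final score of an item is the mean of its ratings, weighted by a power of the trust.

**Proposition 2.1.** *In the binary model, let $\epsilon>\gamma/(1+\gamma)$ and let the coalition vote wrongly on every item. Run Algorithm 1 of [1] with equal provenance weights, any positive exponents and any propagation parameter $b\in[0,1]$. After any number of rounds, every final score is closer to the wrong level.*

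*Proof.* Let $v(x)$ be the fraction of wrong votes in $x$. The assumption on $\epsilon$ says that $\mathbb E_Pv>1/2$. Suppose trust is a nondecreasing function of $v$, as it is initially. For an exponent $p>0$, the weighted share of wrong votes on each item is

$$\mathbb E_P[T^pv]/\mathbb E_P[T^p]\ge\mathbb E_Pv>1/2,$$

by symmetry and Chebyshev's association inequality. So all items have the same two credibilities, and the wrong option has at least as much as the right one. A wrong vote then earns at least as much trust as a right vote, so the new trust is again nondecreasing in $v$. The displayed inequality also applies to the final weights. □

### 2.3. Problem Statement

**Definition 1.** A *$t$-round scheme of width $M$* is a deterministic procedure of the following form. In each of at most $t$ rounds, it chooses at most $M$ functions $f:X\to\mathbb R$, depending arbitrarily on earlier answers, and receives a real answer for each. It then outputs $\hat w\in\mathcal J^m$.

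With *exact arithmetic*, the answer is $\mathbb E_Pf$. At *precision $\tau$*, it is any number within $\tau\|f\|_\infty$ of $\mathbb E_Pf$. The *error* of the scheme is the maximum of $\operatorname{dist}(\hat w,w)$ over all $w$, all $Q$ and all admissible answers.

The finite precision version is the statistical query model of Kearns [7]. **Unless stated otherwise, the width is $M=nm$.** A *batch* is a family of functions chosen together. A batch of size $D$ takes $\lceil D/M\rceil$ rounds.

For every trust function $T$, running (2) for $t$ rounds is a scheme. The final scores take one more round, and any rule may convert them into qualities. The algorithms of [2, 3, 4] are schemes as well. Our problem is to find the least error of a $t$-round scheme.

## 3. Reputation Aggregation Schemes

Encode a user's ratings by the indicator vector $\mathbf e(x)\in\{0,1\}^{nm}$, which has norm $\sqrt m$. Under $P_w$, its mean is $\mu_w=(\pi_{w_l})_l$ and its covariance is at most $I$. With $\sigma=\min_{j\ne j'}\|\pi_j-\pi_{j'}\|$, we have

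$$\|\mu_w-\mu_{w'}\|^2\ge\sigma^2\operatorname{dist}(w,w'). \tag{3}$$

### 3.1. Filtering in Low Dimension

Both schemes use the following form of the matrix-power filter of robust statistics [12]; see also [9, 11]. The method is known. We give a proof because we need it to be deterministic, to tolerate inexact answers, and to work for every $\epsilon<1/2$.

**Lemma 3.1.** *Let $y:X\to\mathbb R^d$ satisfy $\|y\|\le R$, where $R\ge2$, and $\operatorname{Cov}_{P_w}(y)\preceq I$. At precision $(dR)^{-C}$, a deterministic procedure finds $\hat\mu$ with $\|\hat\mu-\mathbb E_{P_w}y\|\le C_0$. It uses $O(\ln^2(dR))$ batches of size $O(d^2+\ln R)$. The constant $C_0$ depends only on $\epsilon$.*

*Proof.* We keep a weight function $\omega:X\to(0,1]$, initially $1$. Let $H=(1-\epsilon)\mathbb E_{P_w}\omega$ and $B=\epsilon\mathbb E_Q\omega$. We maintain

$$H-B\ge1-2\epsilon. \tag{4}$$

Let $\mu$ and $\mu_H$ be the $\omega$-weighted means of $y$ under $P$ and $P_w$. Put $\mu^*=\mathbb E_{P_w}y$ and $\Sigma=\mathbb E_P[\omega(y-\mu)(y-\mu)^\top]$.

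Since $B\le\epsilon$, (4) gives $B/(H+B)\le\epsilon$. The part of $\Sigma$ due to the difference between the honest and colluding means is $\frac{H(H+B)}{B}(\mu_H-\mu)(\mu_H-\mu)^\top$. Hence

$$H(\mu_H-\mu)(\mu_H-\mu)^\top\preceq\epsilon\Sigma.$$

The covariance assumption gives

$$(1-\epsilon)\mathbb E_{P_w}[\omega(y-\mu_H)(y-\mu_H)^\top]+H(\mu_H-\mu^*)(\mu_H-\mu^*)^\top\preceq I.$$

These two inequalities imply

$$(1-\epsilon)\mathbb E_{P_w}[\omega(y-\mu)(y-\mu)^\top]\preceq I+\epsilon\Sigma,\qquad \|\mu-\mu^*\|\le\frac{1+\sqrt{\|\Sigma\|}}{\sqrt{1-2\epsilon}}. \tag{5}$$

*One iteration.* Put $\xi=(1-2\epsilon)/8$, $q=2+\lceil\log_2d\rceil$ and $\zeta=\xi/(5qR)$. Query the weighted moments of $y$ of order at most two. Since $\mathbb E_P\omega\ge1-2\epsilon$, they determine the entries of $\mu$ and $\Sigma$ to within $O(R^2\tau)$. After adding $\zeta I/2$ to the estimate of $\Sigma$, we have

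$$\|\hat\mu-\mu\|\le\zeta,\qquad\Sigma\preceq\hat\Sigma\preceq\Sigma+\zeta I.$$

If $\|\hat\Sigma\|\le4/\xi$, return $\hat\mu$, which is accurate by (5). Otherwise set

$$U=\frac{\hat\Sigma^{q-1}}{\operatorname{tr}\hat\Sigma^{q-1}},\qquad v=\operatorname{tr}(U\hat\Sigma),\qquad s(x)=(y(x)-\hat\mu)^\top U(y(x)-\hat\mu).$$

Hölder's inequality gives $v\ge d^{-1/q}\|\hat\Sigma\|\ge2/\xi$. We have $0\le s\le9R^2$, and replacing $\hat\mu$ by $\mu$ changes $s$ by at most $5R\zeta\le1$.

Let $\phi(\theta)=\mathbb E_P[\omega se^{-\theta s}]$ for $\theta\ge0$. This function is nonincreasing, and $\phi(0)\le v+1\le2v$. By (5), honest users contribute at most $2+\epsilon v\le(\epsilon+\xi)v$ to it.

Take the grid consisting of $0$ and the numbers $\xi(1+\xi)^i/(9R^2)$, $i\ge0$, up to the first one exceeding $1$. Between consecutive points, $e^{-\theta s}$ drops by at most $\xi$, so $\phi$ drops by at most $2\xi v$. At the last point, $\phi\le1/e\le\xi v$. One batch estimates $\phi$ on the grid to within $1\le\xi v$. Choose the first $\theta$ whose estimate is at most $(1-2\xi)v$, and replace $\omega$ by $\omega e^{-\theta s}$.

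*The invariant.* If $\theta>0$, then throughout $[0,\theta]$ we have $\phi\ge(1-5\xi)v\ge2(\epsilon+\xi)v$. The honest and colluding contributions to $\phi$ are the rates at which $H$ and $B$ decrease as $\theta$ grows. So $B$ decreases at least as fast as $H$, and (4) persists.

*Termination.* A weighted second moment is smallest about the weighted mean. Hence the new matrix $\Sigma'$ satisfies $\Sigma'\preceq\Sigma\preceq\hat\Sigma$ and $\operatorname{tr}(U\Sigma')\le\phi(\theta)\le(1-\xi)v$. Jensen's inequality in an eigenbasis of $\Sigma'$ gives $\operatorname{tr}\Sigma'^q\le\operatorname{tr}(\hat\Sigma^{q-1}\Sigma')$, as in [13, Lemma 7]. Since $\|\Sigma\|\ge1$, we obtain

$$\operatorname{tr}\Sigma'^q\le(1-\xi)\operatorname{tr}\hat\Sigma^q\le(1-\xi)(1+2\zeta)^q\operatorname{tr}\Sigma^q\le e^{-\xi/2}\operatorname{tr}\Sigma^q.$$

This potential starts at no more than $R^{2q}$ and is at least $1$ while the procedure continues. So there are $O(q\ln R)$ iterations. □

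### 3.2. Aggregation Against Any Minority

Applying Lemma 3.1 to $\mathbf e(x)$ itself would take order $m$ rounds per batch. However, once at most $k$ items are wrong, the remaining uncertainty is sparse. As in compressed sensing [14], a few linear measurements then suffice. We filter them in groups of dimension about $m/k$.

**Theorem 3.2.** *Let $\epsilon<1/2$ and $t\ge C\ln^4m$. At precision $m^{-C}$, there is a $t$-round scheme with error at most $C(1+\sqrt{m/t}\,\ln m)$.*

*Proof.* We may assume that $m$ is large. Put $C_1=288nC_0^2/\sigma^2$. Suppose we hold $\hat w$ with $\operatorname{dist}(\hat w,w)\le k$, where $C_1\le k\le m$. We show how to halve $k$. For a large constant $C_2$, let

$$d=\lceil C_1m/k\rceil\le m,\qquad L=\lceil C_2k\ln m/d\rceil.$$

*Measurements.* There are $d\times nm$ matrices $\Phi_1,\dots,\Phi_L$ of norm at most $1$ such that

$$\sum_{i=1}^L\|\Phi_iz\|^2\ge\frac{Ld}{36nm}\|z\|^2 \tag{6}$$

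for every $z=\mu_u-\mu_{u'}$ with $\operatorname{dist}(u,u')\le2k$.

To see this, take independent standard Gaussian matrices divided by $3\sqrt{nm}$. Each has norm above $1$ with probability at most $e^{-nm/2}$ [15]. For a fixed $z\ne0$, (6) fails with probability $\Pr[\chi^2_{Ld}<Ld/4]\le e^{-Ld/4}$. There are at most $(1+m|\mathcal J|^2)^{2k}$ such vectors $z$, so a union bound applies. We fix one good choice of matrices, which may be made public.

*Halving.* Apply Lemma 3.1 in parallel to the maps $\Phi_i\mathbf e(x)$, with $R=\sqrt m$, to obtain estimates $\hat\mu_i$. Among all $w'$ within distance $k$ of $\hat w$, choose one minimizing $\sum_i\|\Phi_i\mu_{w'}-\hat\mu_i\|^2$. The true $w$ is a candidate, with value at most $LC_0^2$. Therefore

$$\sum_i\|\Phi_i(\mu_{w'}-\mu_w)\|^2\le4LC_0^2.$$

By (3) and (6), $\operatorname{dist}(w',w)\le144nC_0^2m/(\sigma^2d)\le k/2$.

*Counting rounds.* One halving uses $O(\ln^2m)$ batches, each of size

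$$O(Ld^2+L\ln m)=O(m\ln m+m^2/k^2+k\ln^2m).$$

Start from an arbitrary guess with $k=m$, and halve while $k>K$, where $K\ge C_1$. The final error is at most $K$, and the total number of rounds is $O(\ln^4m+m\ln^2m/K^2)$. Take $K=C(1+\sqrt{m/t}\,\ln m)$. □

### 3.3. Aggregation Below the Threshold

A coalition smaller than $\epsilon^*$ may overturn the majority on an item. It cannot, however, make the item's histogram look like that of another quality. This lets us certify guesses one item at a time.

**Theorem 3.3.** *Let $\epsilon<\min\{\epsilon^*,1/2\}$. At a sufficiently small constant precision, there is a scheme with $O(\ln m)$ rounds and error $O(1)$.*

*Proof.* By (1), there is $\Delta>0$ such that for all $j\ne j'$ some option $a$ satisfies

$$(1-\epsilon)\pi_{j'}(a)-\pi_j(a)\ge\Delta. \tag{7}$$

Put $\xi=\Delta/16$, and let $s_0$ be a large constant. Given a set $S$ of more than $s_0$ undecided items, we decide at least half of them correctly in $O(1)$ rounds. Repeating this until at most $s_0$ items remain proves the theorem.

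*Guessing.* Split $S$ into $\lceil|S|/b_0\rceil$ blocks of at most $b_0$ items. Apply Lemma 3.1 to the indicator vector of each block, and round the estimate for each item to the nearest $\pi_j$. Each block contains at most $4C_0^2/\sigma^2$ mistakes. For a large constant $b_0\le s_0$, the resulting guess $\hat w$ is wrong on at most $\xi|S|$ items of $S$.

*Certifying.* Keep a set $A\subseteq X$ of trusted rating vectors, initially $X$. We will maintain $P_w(A)\ge1-\xi$. In one round, estimate to within $\xi$ all the numbers

$$z_{la}=\mathbb E_P\big[\mathbf 1_A(x)\,(\mathbf 1[x_l=a]-\pi_{\hat w_l}(a))\big],\qquad l\in S,\ a\in\Lambda.$$

Call $l$ *clear* if all its estimates are at most $\Delta/2$. If $\hat w_l\ne w_l$, then (7) gives $z_{la}\ge\Delta-\xi$ for some $a$. So the guess is correct on every clear item. If at least half of $S$ is clear, we are done.

*Removing users.* Otherwise, let $S'$ be the set of items that are not clear. For each $l\in S'$, choose an option $a_l$ whose estimate exceeds $\Delta/2$. Define

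$$s(x)=\frac1{|S'|}\sum_{l\in S'}\big(\mathbf 1[x_l=a_l]-\pi_{\hat w_l}(a_l)\big).$$

Remove from $A$ all $x$ with $s(x)>3\xi$, and repeat the certifying step.

We have $s\le1$ and, before the removal, $\mathbb E_P[\mathbf 1_As]\ge\Delta/2-\xi$. So the removed set has $P$-measure at least $\Delta/2-4\xi=\Delta/4$, and there are at most $4/\Delta$ removals.

On the other hand, $\mathbb E_{P_w}s\le2\xi$, because correctly guessed items contribute zero. By Hoeffding's inequality, each removal has $P_w$-measure at most $e^{-\xi^2s_0}$. Choosing $s_0$ with $(4/\Delta)e^{-\xi^2s_0}\le\xi$ maintains $P_w(A)\ge1-\xi$. □

## 4. General Proof of the Lower Bound

**Theorem 4.1.** *Let $\epsilon^*<\epsilon<1/2$, $M\ge2$, $t\ge1$ and $D=Mt+1$. Every $t$-round scheme of width $M$ has error at least*

$$\left\lfloor\frac{c\,m}{\ell\sqrt D}\right\rfloor,\qquad\text{where}\quad
\ell=\begin{cases}\ln(D/\tau)&\text{at precision }\tau\in(0,1],\\ t\ln(M+1)&\text{with exact arithmetic.}\end{cases}$$

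The coalition splits into two groups. The first restores the histogram of every item, which cancels the first-order effect of $w$ on any average. We show that the remaining effect is small on the entire linear span of the scheme's queries. The second group then cancels it exactly.

### 4.1. Notation and Definitions

Put $\eta=\epsilon^*$, and fix $j\ne j'$ with $\pi_j\ge(1-\eta)\pi_{j'}$. Note that $\ell\ge1$. Define

$$\lambda=\frac{1-\eta}{\eta}>1,\qquad\kappa=\frac{\epsilon-\eta}{1-\eta},\qquad\delta=\frac{\kappa}{16e\lambda^2\ell\sqrt D}.$$

Then $(1-\kappa)(1-\eta)=1-\epsilon$, $\delta\le\eta$ and $4\lambda^2\ell\delta\le1$.

Draw the qualities independently, with $w_l=j'$ with probability $\delta$ and $w_l=j$ otherwise. Let $\nu_1=(1-\delta)\pi_j+\delta\pi_{j'}$ and $\nu=\nu_1^{\otimes m}$. For $i\in\{j,j'\}$ we have $\nu_1\ge(1-\eta)\pi_i$, so

$$\bar\pi_i=\frac{\nu_1-(1-\eta)\pi_i}{\eta}$$

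is a probability distribution. The honest users and the first group together will have law

$$\tilde P_w=(1-\eta)P_w+\eta\prod_l\bar\pi_{w_l}.$$

For $g:X\to\mathbb R$, define

$$\varphi_w(g)=\mathbb E_{\tilde P_w}g-\mathbb E_\nu g,\qquad\|g\|_*=\mathbb E_\nu|g|+e^{-\ell}\|g\|_\infty.$$

### 4.2. Cancelling the First Order

**Lemma 4.2.** *For every fixed $g$, we have $\mathbb E_w\varphi_w(g)^2\le(4e\lambda^2\ell\delta)^2\|g\|_*^2$.*

*Proof.* Assume $\|g\|_*=1$. On the support of $\nu_1$, put $h=(\pi_{j'}-\pi_j)/\nu_1$. Then $\mathbb E_{\nu_1}h=0$ and $|h|\le1/(1-\eta)\le2$.

Let $u_l=\mathbf 1[w_l=j']-\delta$. With respect to $\nu_1$, the distributions $\pi_{w_l}$ and $\bar\pi_{w_l}$ have densities $1+u_lh$ and $1-\lambda u_lh$. For a set $S$ of items, put $a_S=\mathbb E_\nu[g\prod_{l\in S}h(x_l)]$. Expanding the products gives

$$\varphi_w(g)=\sum_{S\ne\emptyset}\big(1-\eta+\eta(-\lambda)^{|S|}\big)\,a_S\prod_{l\in S}u_l.$$

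The coefficient in parentheses vanishes for $|S|=1$, and its absolute value is always at most $\lambda^{|S|}$. The $u_l$ are independent and centered, with variance at most $\delta$. Hence

$$\mathbb E_w\varphi_w(g)^2\le\sum_{|S|\ge2}(\lambda^2\delta)^{|S|}a_S^2. \tag{8}$$

For $y\in\{-1,1\}^m$, define

$$G(y)=\mathbb E_\nu\Big[g(x)\prod_l\big(1+y_lh(x_l)/2\big)\Big]=\sum_S2^{-|S|}a_S\prod_{l\in S}y_l.$$

The product inside the expectation is a probability density in $x$, and its average over uniform $y$ is $1$. Thus $\|G\|_\infty\le e^\ell$ and $\mathbb E_y|G|\le1$.

The Bonami–Beckner inequality [16, Chapter 9] states that the Fourier coefficients of any function on the uniform cube satisfy

$$\sum_S\theta^{|S|}\hat G(S)^2\le\big(\mathbb E|G|^{1+\theta}\big)^{2/(1+\theta)},\qquad0\le\theta\le1.$$

For $\theta=1/\ell$ we have $\mathbb E|G|^{1+\theta}\le e$, so $\sum_S(4\ell)^{-|S|}a_S^2\le e^2$. Since $4\lambda^2\ell\delta\le1$, the right side of (8) is at most $(4\lambda^2\ell\delta)^2e^2$. □

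**Lemma 4.3.** *Let $V$ be a fixed space of functions on $X$, of dimension at most $D$. With probability at least $3/4$ over $w$,*

$$|\varphi_w(g)|\le\frac\kappa2\|g\|_*\qquad\text{for all }g\in V. \tag{9}$$

*Proof.* Give $V$ the inner product of the least-volume ellipsoid containing the unit ball of $\|\cdot\|_*$. John's theorem [17] provides vectors $g_i$ with $\|g_i\|_*=1$ and weights $c_i>0$ such that $\sum_ic_i=\dim V$ and $\sum_ic_i\,g_i\otimes g_i$ is the identity. Consequently, every linear functional $\varphi$ on $V$ satisfies

$$\sup_{g\in V,\ \|g\|_*\le1}\varphi(g)^2\le\sum_ic_i\varphi(g_i)^2.$$

For $\varphi=\varphi_w$, Lemma 4.2 bounds the expectation of the right side by $D(4e\lambda^2\ell\delta)^2=\kappa^2/16$. Apply Markov's inequality. □

### 4.3. Reserving Mass for Rare Events

A coalition can add users to an event but cannot remove honest users from it. To handle queries concentrated on rare events, our simulated answers must therefore leave some room on every nonnegative function in their span.

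**Lemma 4.4.** *Suppose maps $f_1,\dots,f_t:X\to\mathbb R^M$ are presented one at a time. One can choose $z_i\in\mathbb R^M$, depending only on $f_1,\dots,f_i$, with the following property. There is a distribution $Z$ on $X$ such that $\mathbb E_Zf_i=z_i$ for all $i$, and*

$$\mathbb E_Zg\ge(M+1)^{-t}\|g\|_\infty$$

*for every nonnegative $g$ in the span of $1$ and the coordinates of the $f_i$.*

*Proof.* Call a point $z$ of a convex set $K$ *$a$-deep* if for every $u\in K$ there is $u'\in K$ with $z=au+(1-a)u'$. By the Minkowski–Radon theorem [18], the centroid of a compact convex set of dimension at most $M$ is $1/(M+1)$-deep.

Let $K_i$ be the convex hull of $\{(f_1(x),\dots,f_i(x)):x\in X\}$. The set $K_0$ is a single point, which is $1$-deep. Suppose $(z_1,\dots,z_{i-1})$ is $a$-deep in $K_{i-1}$. Let $F$ be the fibre of $K_i$ over this point, and choose $z_i$ so that $z=(z_1,\dots,z_i)$ is the centroid of $F$.

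Take any $u\in K_i$. Since $K_i$ projects onto $K_{i-1}$, there is $u'\in K_i$ with $v=au+(1-a)u'\in F$. Also $z=(v+Mv')/(M+1)$ for some $v'\in F$. So $z$ is $a/(M+1)$-deep in $K_i$.

At the end, write $z\in K_t$ as the mean of $(f_1,\dots,f_t)$ under some distribution $Z$. A function $g$ as in the statement defines a nonnegative affine function on $K_t$ with maximum $\|g\|_\infty$. Its value at $z$ is $\mathbb E_Zg$, and $z$ is $(M+1)^{-t}$-deep. □

### 4.4. The Attack

*Proof of Theorem 4.1.* We simulate the scheme before drawing $w$. Let $V$ be the span of $1$ and the simulated queries, so that $\dim V\le D$. Let $\hat w$ be the simulated output.

- *With exact arithmetic,* put $\beta=\kappa/2$. Answer the batch $f_i$ of round $i$ by $(1-\beta)\mathbb E_\nu f_i+\beta z_i$, with $z_i$ and $Z$ from Lemma 4.4.
- *At precision $\tau$,* put $\beta=\kappa\tau/2$. Answer every query $f$ by $\mathbb E_\nu f$. Afterwards, obtain $Z$ by applying Lemma 4.4 to all the queries as a single batch of size $Mt$.

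Let $P^0=(1-\beta)\nu+\beta Z$. The simulated answers are admissible for $P^0$. They are exact in the first case, and off by at most $2\beta\|f\|_\infty\le\tau\|f\|_\infty$ in the second. In both cases, the choice of $\ell$ ensures that every nonnegative $g\in V$ satisfies

$$\mathbb E_{P^0}g\ge\Big(1-\frac\kappa2\Big)\mathbb E_\nu g+\frac\kappa2e^{-\ell}\|g\|_\infty=(1-\kappa)\mathbb E_\nu g+\frac\kappa2\|g\|_*. \tag{10}$$

Now draw $w$. The events $w_l\ne\hat w_l$ are independent, and each has probability at least $\delta$. A binomial variable with mean $\delta m$ is at least $\lfloor\delta m\rfloor$ with probability at least $1/2$ [19]. By Lemma 4.3, we can therefore fix a $w$ that satisfies both (9) and $\operatorname{dist}(\hat w,w)\ge\lfloor\delta m\rfloor$.

Consider the linear functional

$$\psi(g)=\frac{\mathbb E_{P^0}g-(1-\kappa)\mathbb E_{\tilde P_w}g}{\kappa},\qquad g\in V.$$

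We have $\psi(1)=1$. By (9) and (10), $\psi(g)\ge0$ whenever $g\ge0$. Hence $\psi(g)\ge\min_xg(x)$ for all $g\in V$. By the separating hyperplane theorem, $\psi$ is a convex combination of point evaluations. That is, $\psi(g)=\mathbb E_{Q'}g$ on $V$ for some distribution $Q'$. Put

$$P=(1-\kappa)\tilde P_w+\kappa Q'=(1-\epsilon)P_w+(1-\kappa)\eta\prod_l\bar\pi_{w_l}+\kappa Q'.$$

This is a valid population with true qualities $w$, and it agrees with $P^0$ on $V$. The simulated answers are therefore admissible for $P$. On these answers the scheme outputs $\hat w$, which is wrong on at least $\lfloor\delta m\rfloor$ items. The theorem follows with $c=\kappa/(16e\lambda^2)$. □

## 5. Consequences

### 5.1. The Number of Rounds

Combining Theorems 3.2 and 4.1 gives the trade-off stated in the introduction.

**Corollary 5.1.** *Let $\epsilon^*<\epsilon<1/2$, and let the precision be $m^{-A}$ for a sufficiently large fixed $A$. For $C\ln^4m\le t\le m$, the least error of a $t$-round scheme lies between*

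$$\left\lfloor\frac{c}{\ln m}\sqrt{\frac mt}\right\rfloor\qquad\text{and}\qquad C\ln m\,\sqrt{\frac mt}.$$

*Error $O(1)$ requires $\Omega(m/\ln^2m)$ rounds and is attained in $O(m\ln^2m)$ rounds. The constants may depend on $A$.*

With exact arithmetic and $\epsilon^*<\epsilon<1/2$, Theorem 4.1 gives error at least $\lfloor c\sqrt m/(t^{3/2}\ln m)\rfloor$. This applies to $t$ rounds of the iteration (2) for every trust function, with no assumption about rounding.

### 5.2. Provenance, Dimensions and Finite Populations

The lower bound covers the three extensions proposed in [1], as follows.

1. Credibility propagation only changes the functions being averaged.
2. Ratings on $K$ independent aspects are ratings of $Km$ items.
3. Suppose provenance attributes are independent of honest ratings and their law does not depend on $w$. If colluders can imitate that law, averaging each query over the attributes reduces to Definition 1.

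Sparse ratings are covered too. Adding an option "not rated", with the same probability below one for all qualities, does not change $\epsilon^*$.

At precision $\tau$, the attack also works on finite populations. Apply Theorem 4.1 with $\tau/2$, and sample $(1-\epsilon)N$ honest users and $\epsilon N$ colluders independently. The simulated queries are fixed in advance. By Hoeffding's inequality, their answers remain admissible with probability at least $0.9$ once $N\ge C\tau^{-2}\ln D$. The coalition does not need to see the honest ratings.

The exact arithmetic statement is specific to the infinite population. For a finite population, one exact real sum can encode all the ratings.

### 5.3. Robust Mean Estimation

**Corollary 5.2.** *Fix $0<\epsilon<1/2$ and $A>0$. Suppose a deterministic algorithm, using statistical queries of tolerance $m^{-A}$, estimates the mean of every product distribution on $\{-1,1\}^m$ to Euclidean error $r\ge1$ under $\epsilon$-contamination. Then it makes $\Omega\big(m^2/(r^4\ln^2m)\big)$ queries, provided it makes at least one.*

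*Proof.* Use the binary model with $\gamma=\epsilon/4$, so that $\epsilon^*<\epsilon$. The honest mean is $\gamma w$, so the signs of the estimate are wrong on at most $r^2/\gamma^2$ items. An algorithm with $t$ queries is a $t$-round scheme of width $2$. We may assume $t\le m^2$. Then $\ell=O(\ln m)$, and Theorem 4.1 gives the bound. □

## 6. Related Work

Iterative filtering for reputation systems goes back to Laureti et al. [3] and de Kerchove and Van Dooren [4]. Rating through Voting is due to Allahbakhsh and Ignjatovic [2]. The evidence for collusion resistance in [1, 2] is experimental. Provable guarantees against adversarial raters have been obtained by other methods, including the use of some trusted evaluations [20] and robust rank-one matrix completion [21]. Those results do not bound what a given number of rounds of summation can achieve.

In robust statistics, Diakonikolas et al. [9] and Lai, Rao and Vempala [10] gave efficient estimators whose error does not grow polynomially with the dimension. With unrestricted access to the data, a bounded number of errors is therefore to be expected. The fast filters of Dong, Hopkins and Li [11] and of Diakonikolas, Kane, Pensia and Pittas [12] use random sketches drawn independently of the contamination. For small $\epsilon$, the latter work attains dimension-independent error with nearly linear memory. Corollary 5.2 shows that no deterministic algorithm attains such error with a nearly linear number of statistical queries of inverse polynomial tolerance.

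Among lower bounds, He and Simpson [22] show that locally linear estimators lose robustness as the dimension grows. Hoang [23] attacks the geometric median and the clipped mean. Closest in spirit, Choudhary, Kolluri and Saxena [24] attack implementations of robust aggregation that split the coordinates into chunks to save computation. These results concern particular families of estimators, whereas Theorem 4.1 allows arbitrary adaptive queries.

Diakonikolas, Kane and Stewart [25] use moment matching to prove superpolynomial statistical query bounds. These hold also for randomized algorithms, but concern errors close to the statistical optimum. We are not aware of an earlier tight trade-off between error and the number of deterministic queries for this problem.

Several of our tools are borrowed. Simulating a deterministic algorithm before fixing its input is the resisting oracle method [26]. The use of hypercontractivity in Lemma 4.2 follows the usual proof of the level-$k$ inequalities [16]. The filter in Lemma 3.1 follows [12], and the measurements in Theorem 3.2 are the standard Gaussian ones of compressed sensing [14].

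## 7. Conclusions

In the model studied here, the separation distance marks the limit of fast deterministic reputation systems. Below it, logarithmically many rounds leave a bounded number of errors. Above it, at inverse polynomial precision, the best error after $t$ rounds is $\sqrt{m/t}$ up to logarithmic factors, and no choice of trust function avoids this cost.

The lower bound does not cover schemes with secret random choices, or provenance that colluders cannot imitate. Our upper bounds use the known noise model and keep more state than (2). For Theorem 3.2 we count rounds of summation and make no claim about computation time between rounds. The case $\epsilon=\epsilon^*$, the logarithmic factors, and the optimal dependence on $t$ in exact arithmetic remain open.
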